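# A Short Proof of Residual Stability for Schrödinger Bridge Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformed Schrödinger potential $g^\star$ is a fixed point of a normalized integral operator $\mathcal T$. The main theorem of Belomestny, Naumov, Puchkin and Suchkov (UAI 2026) bounds the distance from a nearby candidate $g$ to $g^\star$, in a mixed Hilbert–$L^2$ norm, by the $L^2(\rho_T)$ norm of the residual $g-\mathcal T[g]$. We replace their linearization and spectral-gap analysis by a one-page argument that uses only positivity of integrals and the Cauchy–Schwarz inequality. The published statement needs one correction. Its proof ends with a comparison of two norms that does not follow from the listed assumptions, and we show by counterexample that the statement is false without it. We prove that this comparison is both necessary and sufficient, so our argument gives the theorem for every hypothesis class for which it is true. It requires no smallness of $g-g^\star$ and works under a weaker tail condition. Even without the comparison, it shows that the residual and the error are globally equivalent in $L^2(\rho_T)$.

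## 1 INTRODUCTION

Given two probability densities $\rho_0,\rho_T$ on $\mathbb R^d$ and a reference Markov process with transition density $q_T$, the Schrödinger bridge problem asks for the path measure of least relative entropy that starts from $\rho_0$ and ends at $\rho_T$. Its endpoint coupling has density $\nu_0(x)q_T(x,y)\nu_T(y)$, where the potentials solve

$$
\rho_0(x)=\nu_0(x)\int q_T(x,y)\nu_T(y)\,dy,\qquad
\rho_T(y)=\nu_T(y)\int q_T(x,y)\nu_0(x)\,dx .
$$

Eliminating $\nu_0$ leaves the single equation $g^\star=\mathcal C[g^\star]$ for the transformed potential $g^\star=\rho_T/\nu_T$, where

$$
\mathcal C[g](y):=\int\frac{q_T(x,y)\rho_0(x)}{D_g(x)}\,dx,\qquad
D_g(x):=\int q_T(x,y)\frac{\rho_T(y)}{g(y)}\,dy . \tag{1}
$$

When only samples are available, Belomestny et al. [2026a,b] estimate $g^\star$ by minimizing an empirical residual of this equation over a class $\mathcal G$. To justify this, one must show that a small residual forces a small error. That is the purpose of Theorem 2.1 of Belomestny et al. [2026a], the subject of this paper.

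Their proof computes the Fréchet derivative of a normalized version $\mathcal T$ of $\mathcal C$. It estimates the derivative in a mixed norm by a Hilbert-metric comparison, Schur's test and Hilbert–Schmidt bounds, and tunes two parameters of the norm to obtain a spectral gap. A second-derivative bound and Taylor's formula then lead back to the nonlinear equation. A final step changes the norm in which the residual is measured.

**Contributions**

- We prove a global pointwise bound on $\mathcal T[g]/g^\star-1$ by comparing the infimum and the supremum of $D_g/D_{g^\star}$ (Proposition 2.3). This replaces everything that precedes the final change of norm. It uses no derivatives, no contraction theorem, no parameter tuning and no result from the literature.
- We show that the published inequality holds exactly when that change of norm is valid on the class (Theorem 2.1). It can fail under the published assumptions (Section 3), so the theorem cannot be proved in its literal generality.
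- Our bounds hold on the whole class and for all values of the norm parameters. They need the tail exponent to satisfy $b_T^+>1/T$ instead of $b_T^+>2/T$, and no separate assumption on the tails of $g^\star$.

**Related literature** The reduction of the Schrödinger system to a monotone, homogeneous map of one potential goes back to Fortet [1940]; see Léonard [2019]. The usual route to quantitative estimates is Birkhoff's contraction theorem for Hilbert's projective metric [Franklin and Lorenz, 1989, Chen et al., 2016]. Belomestny [2026] takes this route on compact spaces, with the residual and the error both measured in a quotient supremum norm. Birkhoff's theorem does not directly give a strict contraction here, because the cross-ratios of the Gaussian kernel are unbounded on $\operatorname{supp}(\rho_0)\times\mathbb R^d$. In unbounded settings, Eckstein [2025] proves convergence of Sinkhorn's algorithm using modified cones, and Akyildiz et al. [2025] do so using drift and minorization conditions.

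Our ingredients are classical. Following the extreme values of a ratio is in the spirit of Sinkhorn [1964], and using a lower bound on a kernel to shrink an oscillation is Doeblin's minorization argument. Belomestny et al. [2026a] already apply a Doeblin-type comparison and a Cauchy–Schwarz tail estimate to the linearized operator. The upper bound in (4) below is an analogue of a Lipschitz estimate of Belomestny et al. [2026b]. What shortens the proof is the observation that the normalization of $\mathcal T$ already supplies the minorizing measure, so Doeblin's argument applies to the nonlinear map itself.

## 2 MAIN RESULTS

We work in the setting of Belomestny et al. [2026a] and keep only the following assumptions on the data.

**(Q)** $q_T(x,y)=(2\pi T)^{-d/2}\exp\big(-\|y-x\|^2/(2T)\big)$.

**(R0)** The set $S:=\operatorname{supp}(\rho_0)$ lies in $\{\|x\|\le R_1\}$ for some $R_1<\infty$.

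**(RT)** $0<\rho_T(y)\le c_T^+\exp(-b_T^+\|y\|^2)$ for all $y$, where $b_T^+>1/T$.

The assumptions of their Theorem 2.1 imply these. Fix $R>0$ and let $B_R$ be the ball of radius $R$ centered at the origin. As in their paper, $g^\star:\mathbb R^d\to(0,\infty)$ is a given solution of $g^\star=\mathcal C[g^\star]$, scaled so that $\int_{B_R}\rho_T/g^\star=1$, and

$$
\mathcal T[g]:=s(g)\,\mathcal C[g],\qquad
s(g):=\int_{B_R}\frac{\rho_T}{\mathcal C[g]},\qquad
F(g):=g-\mathcal T[g]. \tag{2}
$$

The class $\mathcal G$ consists of measurable functions and satisfies two conditions, together called **(G)**.

**(G1)** $\int_{B_R}\rho_T/g=1$ for all $g\in\mathcal G$.

**(G2)** For some $\gamma\in(0,1]$, all $g\in\mathcal G$ satisfy $g\ge\gamma g^\star$.

For $\lambda>0$, the mixed norm is

$$
\|u\|_{R,\lambda}:=\|u\|_{H,R}+\lambda\|u\|_{L^2(\mathbb R^d)},\qquad
\|u\|_{H,R}:=\frac12\Big(\operatorname*{ess\,sup}_{B_R}\frac u{g^\star}-\operatorname*{ess\,inf}_{B_R}\frac u{g^\star}\Big). \tag{3}
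$$

Norms may take the value $+\infty$. For $\delta\in(0,\infty]$, put $\mathcal G_\delta:=\{g\in\mathcal G:\|g-g^\star\|_{R,\lambda}\le\delta\}$.

Theorem 2.1 of Belomestny et al. [2026a] asserts that, for some $R,\lambda,\delta>0$ and $C<\infty$,

$$
\|g-g^\star\|_{R,\lambda}^2\le C\,\|g-\mathcal T[g]\|_{L^2(\rho_T)}^2\qquad\text{for all }g\in\mathcal G_\delta. \tag{S}
$$

Their constants $r,L,\alpha$ enter the statement only through $\delta=\min\{r,(1-\alpha)/L\}$. The last step of their proof uses the comparison

$$
\|F(g)\|_{R,\lambda}\le H\,\|F(g)\|_{L^2(\rho_T)}\qquad\text{for all }g\in\mathcal G_\delta. \tag{N}
$$

They obtain it from their inequality (25), which bounds the oscillation of an arbitrary function by its $L^2(\rho_T)$ norm, and by replacing $L^2(\mathbb R^d)$ with $L^2(\rho_T)$. Neither step is valid for general functions. Our main result therefore separates what holds for every class from what depends on (N).

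**Theorem 2.1.** *Let $R,\lambda>0$ be arbitrary, and assume* (Q), (R0), (RT) *and* (G).

*(i) There is $C_0<\infty$, depending on $\mathcal G$ only through $\gamma$, such that every $g\in\mathcal G$ satisfies*

$$
C_0^{-1}\|g-g^\star\|_{L^2(\rho_T)}\le\|F(g)\|_{L^2(\rho_T)}\le C_0\|g-g^\star\|_{L^2(\rho_T)}, \tag{4}
$$

$$
\|\mathcal T[g]-g^\star\|_{R,\lambda}\le C_0\|F(g)\|_{L^2(\rho_T)}, \tag{5}
$$

$$
\|g-g^\star\|_{R,\lambda}\le C_0\|F(g)\|_{R,\lambda}. \tag{6}
$$

*(ii) For every $\delta\in(0,\infty]$, the following are equivalent:*

- *(a) the stability inequality* (S) *holds for some $C<\infty$;*
- *(b) the comparison* (N) *holds for some $H<\infty$;*
- *(c) for some $H'<\infty$, all $g\in\mathcal G_\delta$ satisfy $\|g-g^\star\|_{R,\lambda}\le H'\|g-g^\star\|_{L^2(\rho_T)}$.*

Inequality (6) is a global version of the estimate that the spectral-gap analysis is designed to produce. The implication (b)$\Rightarrow$(a) is the published theorem with the comparison made explicit. The converse shows that no weaker hypothesis can replace it, and (c) expresses it without reference to $\mathcal T$. For linear models the comparison is automatic.

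**Corollary 2.2.** *Under the assumptions of Theorem 2.1, suppose that $\mathcal G$ lies in a finite-dimensional subspace of $L^2(\mathbb R^d)\cap L^\infty(B_R)$. Then* (S) *holds on all of $\mathcal G$, with $C$ depending on the subspace.*

The population risk is $\mathcal R(g)=\|F(g)\|^2_{L^2(\rho_T)}$. For any class satisfying (G) and any estimator $\widehat g$ with values in it, (4) gives

$$
\mathbb E\|\widehat g-g^\star\|^2_{L^2(\rho_T)}\le C_0^2\,\mathbb E\,\mathcal R(\widehat g).
$$

Thus risk bounds yield $L^2(\rho_T)$ error bounds without (N), and without restriction to the event that $\widehat g$ is close to $g^\star$.

### 2.1 PROOF OF MAIN RESULTS

For $x\in S$, set

$$
p(x,y):=\frac{q_T(x,y)}{D_{g^\star}(x)},\qquad
V_g(x):=\frac{D_g(x)}{D_{g^\star}(x)}=\int p(x,y)\frac{\rho_T(y)}{g(y)}\,dy ,
$$

so that $V_{g^\star}=1$. We need two properties of $p$, both checked in Lemma 2.4.

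**(P1)** $\kappa:=\inf_{S\times B_R}p>0$.

**(P2)** $A:=\sup_{x\in S}\big\|p(x,\cdot)/(g^\star)^2\big\|_{L^2(\rho_T)}<\infty$.

If $g_1\ge\gamma_1g^\star$ and $g_2\ge\gamma_2g^\star$ with $\gamma_1,\gamma_2>0$, then $|1/g_1-1/g_2|\le|g_1-g_2|/(\gamma_1\gamma_2(g^\star)^2)$. Hence, by Cauchy–Schwarz,

$$
\sup_S|V_{g_1}-V_{g_2}|\le\frac{A}{\gamma_1\gamma_2}\,\|g_1-g_2\|_{L^2(\rho_T)} . \tag{7}
$$

**Proposition 2.3.** *Assume* (P1), (P2) *and* (G). *Then every $g\in\mathcal G$ satisfies*

$$
\sup_{\mathbb R^d}\Big|\frac{\mathcal T[g]}{g^\star}-1\Big|
\le\frac{2A}{(\kappa\gamma)^2}\,\min\Big\{\|F(g)\|_{L^2(\rho_T)},\ \|g-g^\star\|_{L^2(\rho_T)}\Big\}.
$$

*Proof.* Write $f=\mathcal T[g]$, $s=s(g)$, $m=\inf_SV_g$ and $M=\sup_SV_g$. By (P1), (G1) and (G2),

$$
\kappa\le m\le M\le1/\gamma. \tag{8}
$$

*Step 1: the range of $g^\star/f$.* Inserting $mD_{g^\star}\le D_g\le MD_{g^\star}$ into (1) gives $m\le g^\star/\mathcal C[g]\le M$. Integrating this against the probability density $\mathbf 1_{B_R}\rho_T/g^\star$ gives $m\le s\le M$. With $a:=m/s$ and $b:=M/s$, we therefore have

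$$
a\le\frac{g^\star}{f}\le b,\qquad a\le1\le b .
$$

Both $f/g^\star$ and $1$ lie in $[1/b,1/a]$, so it suffices to bound $\Delta:=1/a-1/b$.

*Step 2: averaging shrinks the range.* The function $1/f-a/g^\star$ is nonnegative, and $\int_{B_R}\rho_T/f=1$ by (2). For $x\in S$, discarding the integral outside $B_R$ gives

$$
V_f(x)-a=\int p(x,\cdot)\Big(\frac1f-\frac a{g^\star}\Big)\rho_T
\ \ge\ \kappa\int_{B_R}\Big(\frac1f-\frac a{g^\star}\Big)\rho_T=\kappa(1-a).
$$

The same argument for $b/g^\star-1/f$ gives $b-V_f(x)\ge\kappa(b-1)$.

*Step 3: comparison of $V_f$ with $V_g$.* Let $\eta:=\sup_S|V_g-V_f|$. Since $\inf_SV_g=sa$ and $\sup_SV_g=sb$, Step 2 yields

$$
sa\ge a+\kappa(1-a)-\eta,\qquad sb\le b-\kappa(b-1)+\eta .
$$

Divide the first inequality by $a$ and the second by $b$:

$$
\frac{\kappa-\eta}{a}\ \le\ s-1+\kappa\ \le\ \frac{\kappa+\eta}{b}.
$$

Comparing the outer terms gives $\kappa\Delta\le\eta(1/a+1/b)\le2\eta/a$. Since $g\ge\gamma g^\star$ and $f\ge g^\star/b$, inequality (7) gives $\eta\le(Ab/\gamma)\|F(g)\|_{L^2(\rho_T)}$. Finally, $b/a=M/m\le1/(\kappa\gamma)$ by (8). Hence

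$$
\Delta\le\frac{2A}{(\kappa\gamma)^2}\,\|F(g)\|_{L^2(\rho_T)} .
$$

For the other term of the minimum, use $s\le M$, $m\ge\kappa$ and (7) for the pair $g,g^\star$:

$$
\Delta=\frac{s(M-m)}{mM}\le\frac2\kappa\sup_S|V_g-1|\le\frac{2A}{\kappa\gamma}\,\|g-g^\star\|_{L^2(\rho_T)} .
$$

This suffices because $\kappa\gamma\le1$ by (8). $\square$

**Lemma 2.4.** *Under* (Q), (R0) *and* (RT), *properties* (P1) *and* (P2) *hold. Moreover, $g^\star$ is bounded, belongs to $L^2(\mathbb R^d)$, and is bounded away from zero on $B_R$.*

*Proof.* Put $E_\pm(y):=\exp\big(-\|y\|^2/(2T)\pm R_1\|y\|/T\big)$. Expanding the square in (Q) shows that

$$
q_T(x,0)E_-(y)\le q_T(x,y)\le q_T(x,0)E_+(y),\qquad x\in S .
$$

Integrating against $\rho_0/D_{g^\star}$ and using $g^\star=\mathcal C[g^\star]$, we get

$$
g^\star(0)E_-(y)\le g^\star(y)\le g^\star(0)E_+(y). \tag{9}
$$

This proves the claims about $g^\star$. With a constant $c$ independent of $x\in S$ and $y$, it also gives

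$$
\frac{q_T(x,y)}{g^\star(y)}\le c\,e^{2R_1\|y\|/T},\qquad
\frac{q_T(x,y)^2}{g^\star(y)^4}\le c\,e^{(\|y\|^2+6R_1\|y\|)/T}.
$$

Both right-hand sides are $\rho_T$-integrable, since $b_T^+>1/T$. Let $q_-:=\inf_{S\times B_R}q_T>0$. The first bound shows that $\sup_SD_{g^\star}<\infty$, so $\kappa\ge q_-/\sup_SD_{g^\star}>0$. The normalization of $g^\star$ gives $D_{g^\star}\ge q_-$ on $S$, so the second bound shows that $A<\infty$. $\square$

*Proof of Theorem 2.1.* Let $h:=\mathcal T[g]-g^\star$, so that $g-g^\star=F(g)+h$. Proposition 2.3 bounds $|h|$ by a multiple of $g^\star$. Taking norms,

$$
\max\big\{\|h\|_{L^2(\rho_T)},\|h\|_{R,\lambda}\big\}
\le K\min\big\{\|F(g)\|_{L^2(\rho_T)},\|g-g^\star\|_{L^2(\rho_T)}\big\}, \tag{10}
$$

where

$$
K:=\frac{2A}{(\kappa\gamma)^2}\max\big\{\|g^\star\|_{L^2(\rho_T)},\ 1+\lambda\|g^\star\|_{L^2(\mathbb R^d)}\big\}
$$

is finite by Lemma 2.4. Inequality (10) contains (5). With the triangle inequality, it gives (4) with constant $1+K$, and also

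$$
\|g-g^\star\|_{R,\lambda}\le\|F(g)\|_{R,\lambda}+K\|F(g)\|_{L^2(\rho_T)} . \tag{11}
$$

Since $\|u\|_{L^2(\rho_T)}\le\lambda^{-1}(c_T^+)^{1/2}\|u\|_{R,\lambda}$ for every $u$, (6) follows. This proves (i).

If (N) holds, then (11) gives (S) with $C=(H+K)^2$. If (S) holds, then for $g\in\mathcal G_\delta$,

$$
\|F(g)\|_{R,\lambda}\le\|g-g^\star\|_{R,\lambda}+\|h\|_{R,\lambda}\le(\sqrt C+K)\|F(g)\|_{L^2(\rho_T)},
$$

which is (N). Thus (a) and (b) are equivalent. Statements (a) and (c) are equivalent by (4). $\square$

*Proof of Corollary 2.2.* Identify functions that agree almost everywhere. By Lemma 2.4 and the positivity of $\rho_T$, both $\|\cdot\|_{R,\lambda}$ and $\|\cdot\|_{L^2(\rho_T)}$ are finite norms on the span of $\mathcal G\cup\{g^\star\}$. This span is finite-dimensional, so the two norms are equivalent on it, and (c) holds with $\delta=\infty$. $\square$

## 3 COUNTEREXAMPLES

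We now show that (G) alone does not imply (S), whatever the marginals and the parameters.

**Proposition 3.1.** *Assume* (Q), (R0) *and* (RT), *and let $R>0$. There is a class of smooth functions satisfying* (G) *for which* (S) *fails for all $\lambda,\delta>0$ and $C<\infty$.*

*Proof.* We give two such classes $\{g_n\}$, one for each term of the norm (3). In both, $\|g_n-g^\star\|_{R,\lambda}\to0$ while the ratio $\|g_n-g^\star\|_{R,\lambda}/\|g_n-g^\star\|_{L^2(\rho_T)}$ tends to infinity. Condition (c) of Theorem 2.1 then fails for every $\delta$, and so does (S).

*Narrow spikes.* For $n>\max\{2,1/R\}$, choose $\psi_n\in C_c^\infty(B_{1/n})$ with $\sup|\psi_n|=1$ and $\int\psi_n\rho_T/g^\star=0$. A suitable linear combination of two disjointly supported bumps will do. Put

$$
g_n:=\frac{g^\star}{1+\psi_n/n}.
$$

Then (G1) holds, and $g^\star/2\le g_n\le2g^\star$. The continuous function $g_n/g^\star-1=-\psi_n/(n+\psi_n)$ vanishes outside $B_{1/n}$, and its maximum modulus lies between $1/(n+1)$ and $1/(n-1)$. Since $g^\star$ and $\rho_T$ are bounded,

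$$
\frac1{2(n+1)}\le\|g_n-g^\star\|_{H,R}\le\|g_n-g^\star\|_{R,\lambda}=O(n^{-1}),\qquad
\|g_n-g^\star\|_{L^2(\rho_T)}=O(n^{-1-d/2}).
$$

*Distant bumps.* Take $0\le\varphi\in C_c^\infty(B_1)$ with $\|\varphi\|_{L^2(\mathbb R^d)}=1$, and a unit vector $e_1$. For $n>R+1$, put

$$
g_n:=g^\star+n^{-1}\varphi(\cdot-ne_1).
$$

Then $g_n=g^\star$ on $B_R$ and $g_n\ge g^\star$ everywhere, so (G) holds with $\gamma=1$. Here

$$
\|g_n-g^\star\|_{R,\lambda}=\frac\lambda n,\qquad
\|g_n-g^\star\|_{L^2(\rho_T)}\le\frac{(c_T^+)^{1/2}}{n}\,e^{-b_T^+(n-1)^2/2}. \qquad\square
$$

The first class shows that (S) is not repaired by adding an upper envelope to (G), or by using $L^2(\rho_T)$ in place of $L^2(\mathbb R^d)$ in (3).

**An explicit instance** The remaining published assumptions are that $\rho_0$ is bounded below on a ball, that $\rho_T$ has two-sided Gaussian bounds with $b_T^+>2/T$, and that $\rho_T/g^\star$ has a Gaussian upper bound. To meet all of them, let $\rho_0$ be uniform on the unit ball and set

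$$
\nu_T(y)=e^{-2\|y\|^2/T},\qquad
\nu_0(x)=\frac{\rho_0(x)}{\int q_T(x,y)\nu_T(y)\,dy},\qquad
g^\star=\int q_T(x,\cdot)\nu_0(x)\,dx,\qquad \rho_T=\nu_Tg^\star .
$$

Then $\int\rho_T=1$ by Fubini's theorem, and $\mathcal C[g^\star]=g^\star$. By (9), $\rho_T$ lies between constant multiples of $e^{-3\|y\|^2/T}$ and $e^{-9\|y\|^2/(4T)}$. For any $R$, multiplying $g^\star$ by a constant, with $\rho_T$ kept fixed, gives the required normalization. Proposition 3.1 therefore applies to data satisfying every assumption of the published theorem.

## 4 CONCLUSION

Residual stability of the transformed potential follows from a lower bound on the kernel over the normalization ball and one Cauchy–Schwarz estimate. These make the residual and the error globally equivalent in $L^2(\rho_T)$. They also give the mixed-norm inequality of Belomestny et al. [2026a] for every class on which it holds. Two questions remain.

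- We have not re-derived the statistical rate in Corollary 2.2 of that paper. Obtaining it in the mixed norm from (S) requires control of the constant in (c) as the clipped Hermite classes used there grow.
- Our constants are explicit in $\kappa$, $A$ and $\gamma$, but we have not optimized their dependence on $T$, $d$ or the size of the support of $\rho_0$.
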